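# One Perturbation Is Enough: A Short Proof of the Coverage Separation in Preference Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be tuned on preference data by online reinforcement learning against a reward model (RLHF), or by an offline contrastive loss such as DPO or IPO. Song et al. (2024) separated the two approaches: global coverage is necessary and sufficient for the offline guarantee, whereas RLHF needs only coverage of a KL ball. We give a short proof in which both sides of the separation come from moving a little probability onto one response. If the reference policy never produces that response, a contrastive loss does not notice the move, but the KL penalty becomes infinite. Otherwise the move is cheap in KL, and local coverage turns into global coverage on the support. The online and offline upper bounds then become the same bound. For KL radius at least one, we need no estimate on the KL divergence of the learned or optimal policy. The argument also closes a gap in the original proof.

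## 1 Introduction

RLHF fits a reward model to comparisons and then maximizes the fitted reward under a KL penalty (Ouyang et al., 2022). DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024) fit the policy to the comparisons directly. Song et al. (2024) compared the two approaches at a given in-distribution reward error $\varepsilon$. Their main result has three parts:

1. Without global coverage, DPO and IPO can return a policy of value $-\infty$ (their Propositions 4.1 and 4.2).
2. With global coverage constant $C_{\rm glo}$, DPO has suboptimality $O(C_{\rm glo}\sqrt\varepsilon)$ (their Theorem 4.1).
3. With coverage constant $C_\kappa$ on the KL ball of radius $\kappa=2R'/\beta$, RLHF has suboptimality $O(C_\kappa\sqrt\varepsilon)$ (their Theorem 4.2). Here $R'$ bounds the learned reward and $\beta$ is the penalty weight.

They prove the first part by solving a separate example for each loss. For the third, they show that the learned policy stays in the KL ball and then change measure. The change of measure also needs the optimal policy to lie in the ball, which the stated hypotheses do not ensure. This leads to our question:

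> *Can the separation be proved without locating either policy in the KL ball?*

It can, by applying the coverage assumption to a test policy that has nothing to do with the rewards. For $\kappa\ge1$, the argument takes three sentences. Mixing weight $\sqrt q$ onto a response of reference probability $q>0$ costs at most one nat, so $1/\sqrt q\le C_\kappa$. Hence *every* policy on the reference support has density ratio at most $C_\kappa^2$. The true and learned objectives therefore differ by at most $C_\kappa\sqrt\varepsilon$ on all such policies.

Our contributions are the following.

- **One construction for the whole separation.** A single perturbation replaces both counterexamples and both KL estimates. The only other ingredients are the Gibbs formula and a standard plug-in inequality, which we prove.

- **The full statements, with explicit constants.** For DPO we obtain $2\sqrt{C_{\rm glo}\varepsilon}$. For RLHF we obtain at most $4C_\kappa\sqrt\varepsilon$ at every radius when $R'$ also bounds the true reward, as the original proof implicitly assumes. For $\kappa\ge1$ this extra assumption is unnecessary. In the remaining case a factor $\kappa^{-1/2}$ appears, and we show that it cannot be removed.

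- **A description of local coverage.** At a fixed radius, the best constant $C_\kappa$ equals the reciprocal of the smallest positive reference probability, up to a logarithmic factor.

## 2 Related Work

**Proofs under local coverage.** Coverage of a KL ball appears in Chang et al. (2024) and Song et al. (2024). The shortest proof of the online bound that we can assemble from the literature has two stages. It first places the learned and optimal policies in the ball by comparing each with the reference policy, as Yang et al. (2026) do for the optimal policy. It then applies the plug-in argument used by Xiong et al. (2024) and reviewed by Zhao et al. (2024). We keep the second stage, as Lemma 4.1, and claim no novelty for it. We replace the first stage by the perturbation already needed for the negative result. The earlier proof is itself short, so the saving is mainly in ingredients and hypotheses.

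Zhao et al. (2024) obtain a faster rate in $\varepsilon$ under local coverage, using a Taylor expansion along Gibbs policies. Aminian et al. (2025) use the condition with several reference models. Chen et al. (2026, Theorem 3.4) prove a bound of order $C_\kappa\sqrt\varepsilon$ against the best policy inside the ball.

**Mass outside the data.** It is known that contrastive losses leave the mass on unseen responses undetermined. Azar et al. (2024) note this for IPO, and Xu et al. (2024) give an example for DPO. See also Fisch et al. (2024) and Asadi et al. (2025). Proposition 4.1 is this observation, and the construction of Song et al., written for an arbitrary reference policy.

**Rare responses are cheap in KL.** A small KL divergence permits a large density ratio. This fact underlies the work of Kwa et al. (2024) and Huang et al. (2024) on overoptimization, and Song et al. mention it in their Remark 4.1. These works treat it as an obstacle. Our new step is to use it to prove the upper bound, by reducing local coverage to global coverage on the support (Lemma 4.2). We do not know of an earlier proof by this reduction.

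## 3 Preliminaries

Prompts come from a distribution $\rho$ on a countable set $\mathcal X$, and we discard prompts of probability zero. The response set $\mathcal Y$ is finite. A policy is any map $\pi:\mathcal X\to\Delta(\mathcal Y)$, and $\mathbb E_\pi$ denotes expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$.

The data are drawn from a reference policy $\pi_{\rm ref}$. A pair $(x,y)$ is *supported* if $\pi_{\rm ref}(y\mid x)>0$. A policy is *supported* if it puts mass only on supported pairs.

For $\beta>0$ and a reward $r$, let
$$
\mathsf{KL}(\pi)=\mathbb E_\pi\Big[\log\frac{\pi}{\pi_{\rm ref}}\Big],\qquad J_r(\pi)=\mathbb E_\pi[r]-\beta\,\mathsf{KL}(\pi).
$$
The true reward satisfies $\|r^*\|_\infty\le R$, and the objective is $J=J_{r^*}$. A policy that is not supported has infinite KL divergence, so its value is $-\infty$.

The *Gibbs policy* of a real-valued reward $r$ is $\pi_r=\pi_{\rm ref}\,e^{r/\beta}/Z_r$, where $Z_r(x)$ is the normalizer. It is supported. Substituting its definition gives, for each prompt $x$ and supported policy $\pi$,
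$$
\mathbb E_{y\sim\pi(\cdot\mid x)}\Big[r-\beta\log\frac{\pi}{\pi_{\rm ref}}\Big]=\beta\log Z_r(x)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_r(\cdot\mid x)\big).
$$
Thus $\pi_r$ is the unique maximizer at every prompt, and the optimal policy is $\pi^*=\pi_{r^*}$. Bounding the numerator and the normalizer separately gives
$$
\|r\|_\infty\le B\quad\Longrightarrow\quad\pi_r\le e^{2B/\beta}\,\pi_{\rm ref}.\tag{1}
$$

We measure reward error by
$$
\operatorname{err}(r)=\mathbb E_{x\sim\rho}\operatorname{Var}_{y\sim\pi_{\rm ref}(\cdot\mid x)}\big[r^*(x,y)-r(x,y)\big].
$$
This is at most the mean squared error $\mathbb E_{\pi_{\rm ref}}[(r^*-r)^2]$. It is also half the mean squared error on reward differences between two independent responses. A bound in terms of $\operatorname{err}$ therefore covers both learning guarantees that Song et al. consider.

**Online RLHF.** The learner fits a reward $\hat r$ and maximizes $J_{\hat r}$. As in the original analysis, the maximization is exact at every prompt, so $\pi_{\rm rlhf}=\pi_{\hat r}$.

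**Offline contrastive methods.** Given a positive function $Z(x)$, DPO assigns to a policy $\pi$ the implicit reward
$$
r^\pi(x,y)=\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)\,Z(x)}
$$
on supported pairs. We set $r^\pi=0$ elsewhere. Call $\pi$ *$\varepsilon$-accurate* if $\mathbb E_{\pi_{\rm ref}}[(r^\pi-r^*)^2]\le\varepsilon$ for some $Z$. This is the model of DPO's output in Assumption 4.3 of Song et al.

IPO returns a minimizer of the population loss
$$
\ell_{\rm ipo}(\pi)=\mathbb E\Big[\big(f_\pi(x,y)-f_\pi(x,y')-I/\beta\big)^2\Big],\qquad f_\pi=\log\frac{\pi}{\pi_{\rm ref}}.
$$
Here $y,y'$ are independent draws from $\pi_{\rm ref}(\cdot\mid x)$, and $I\in\{0,1\}$ indicates whether $y$ is preferred. The loss is $+\infty$ if $\pi$ vanishes on a supported pair.

## 4 One Perturbation Separates Offline from Online Methods

We use the two coverage conditions of Song et al.

**Assumption 4.1 (Global coverage).** Every policy satisfies $\pi\le C_{\rm glo}\,\pi_{\rm ref}$.

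**Assumption 4.2 (Local coverage at radius $\kappa$).** Every policy with $\mathsf{KL}(\pi)\le\kappa$ satisfies $\pi\le C_\kappa\,\pi_{\rm ref}$.

Taking $\pi=\pi_{\rm ref}$ shows that both constants are at least one.

Given a pair $(x_0,y_0)$, a policy $\pi$ and $t\in[0,1]$, let $\pi^t$ agree with $\pi$ at all prompts other than $x_0$, and set
$$
\pi^t(\cdot\mid x_0)=(1-t)\,\pi(\cdot\mid x_0)+t\,\delta_{y_0}.\tag{2}
$$
Section 4.1 applies (2) to an unsupported pair, and Section 4.3 applies it to a supported pair.

### 4.1 Contrastive Methods Can Fail Without Global Coverage

As in the original proofs, failure of global coverage means that some pair is unsupported. For finite $\mathcal X$, this is equivalent to there being no finite $C_{\rm glo}$.

**Proposition 4.1.** *Let $\pi_{\rm ref}$ be any reference policy with an unsupported pair $(x_0,y_0)$.*

*(a) For every $\varepsilon>0$, some $\varepsilon$-accurate policy has $J=-\infty$.*

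*(b) Some minimizer of $\ell_{\rm ipo}$ has $J=-\infty$.*

**Proof.** For any $\pi$ and $0<t<1$, the policy $\pi^t$ is not supported, so $J(\pi^t)=-\infty$. On supported pairs, the only effect of (2) is to add the constant $\log(1-t)$ to $\log\pi(\cdot\mid x_0)$.

(a) With $Z=1/Z_{r^*}$, the implicit reward of $\pi^*$ equals $r^*$ on supported pairs. With the same $Z$, the error of $(\pi^*)^t$ is $\rho(x_0)\beta^2\log^2(1-t)$. This is at most $\varepsilon$ for small $t$.

(b) The constant cancels in $\ell_{\rm ipo}$, so $\pi^t$ is a minimizer whenever $\pi$ is. It remains to see that a minimizer exists. At each prompt the loss is a finite-dimensional linear least-squares objective in $f_\pi(x,\cdot)$, so it is minimized by some vector $g(x,\cdot)$. The Gibbs policy $\pi_{\beta g}$ realizes this vector up to an additive constant. ∎

The proof of (b) applies to any loss that attains its minimum and is unchanged by rescaling the supported probabilities at a prompt.

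### 4.2 Global Coverage Controls DPO

Both upper bounds follow from the same plug-in inequality.

**Lemma 4.1.** *If $\operatorname{err}(r)\le\varepsilon$ and $\pi^*,\pi_r\le M\pi_{\rm ref}$, then $J(\pi^*)-J(\pi_r)\le2\sqrt{M\varepsilon}$.*

**Proof.** Adding a function of $x$ to $r$ does not change $\pi_r$. We may therefore center $r^*-r$ at each prompt, so that $\mathbb E_{\pi_{\rm ref}}[(r^*-r)^2]\le\varepsilon$. For $\pi\in\{\pi^*,\pi_r\}$ we have $\mathsf{KL}(\pi)\le\log M<\infty$, and Jensen's inequality gives
$$
|J(\pi)-J_r(\pi)|^2\le\mathbb E_\pi[(r^*-r)^2]\le M\varepsilon.
$$
Since $\pi_r$ maximizes $J_r$,
$$
J(\pi^*)\le J_r(\pi^*)+\sqrt{M\varepsilon}\le J_r(\pi_r)+\sqrt{M\varepsilon}\le J(\pi_r)+2\sqrt{M\varepsilon}.\qquad∎
$$

**Theorem 4.1.** *Under Assumption 4.1, every $\varepsilon$-accurate policy $\pi_{\rm dpo}$ satisfies*
$$
J(\pi^*)-J(\pi_{\rm dpo})\le2\sqrt{C_{\rm glo}\,\varepsilon}\le2C_{\rm glo}\sqrt\varepsilon.
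$$
*It is enough that its implicit reward $r$ be real-valued with $\operatorname{err}(r)\le\varepsilon$.*

**Proof.** Accuracy makes $r$ real-valued, and coverage makes $\pi_{\rm dpo}$ supported. Hence $\pi_{\rm dpo}=\pi_r$, and Lemma 4.1 applies with $M=C_{\rm glo}$. ∎

### 4.3 Local Coverage Controls RLHF

A Gibbs policy never leaves the reference support. On that support, local coverage already implies global coverage.

**Lemma 4.2.** *Suppose Assumption 4.2 holds with $\kappa>0$, and let $a=\min\{1,\kappa\}$. Then every supported policy satisfies $\pi\le(C_\kappa^2/a)\,\pi_{\rm ref}$.*

**Proof.** Fix a supported pair and let $q=\pi_{\rm ref}(y_0\mid x_0)$. Apply (2) to $\pi_{\rm ref}$ with $t=\sqrt{aq}$. Using $\rho(x_0)\le1$ and $\log u\le u-1$, and summing over supported responses,
$$
\mathsf{KL}(\pi_{\rm ref}^t)\le\sum_y\frac{\pi_{\rm ref}^t(y\mid x_0)^2}{\pi_{\rm ref}(y\mid x_0)}-1=t^2\Big(\frac1q-1\Big)\le\kappa.
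$$
Coverage now gives $t\le\pi^t_{\rm ref}(y_0\mid x_0)\le C_\kappa q$. Squaring yields $1\le(C_\kappa^2/a)\,q$, and every probability $\pi(y_0\mid x_0)$ is at most $1$. ∎

**Theorem 4.2.** *Suppose that $\|\hat r\|_\infty\le R'$, that $\operatorname{err}(\hat r)\le\varepsilon$, and that Assumption 4.2 holds at $\kappa=2R'/\beta$. Then*
$$
J(\pi^*)-J(\pi_{\rm rlhf})\le2\sqrt{M\varepsilon},\qquad M=\min\Big\{\frac{C_\kappa^2}{\min\{1,\kappa\}},\ e^{2\max\{R,R'\}/\beta}\Big\},
$$
*where the first entry is $+\infty$ if $\kappa=0$. In particular, the suboptimality is at most*

- *$2C_\kappa\sqrt\varepsilon$ if $\kappa\ge1$;*
- *$2\sqrt e\,C_\kappa\sqrt\varepsilon$ if $\kappa<1$ and $R\le R'$;*
- *$2\kappa^{-1/2}C_\kappa\sqrt\varepsilon$ if $0<\kappa<1$, for any $R$.*

**Proof.** Both $\pi^*$ and $\pi_{\rm rlhf}$ are Gibbs policies. Lemma 4.2 bounds their density ratios by the first entry of $M$, and (1) bounds them by the second. Apply Lemma 4.1. In the middle case, $M\le e^\kappa\le e\,C_\kappa^2$. ∎

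This completes the proof of the separation. The reward bounds enter only through (1). For $\kappa\ge1$ that step is not needed, and the bound $2C_\kappa\sqrt\varepsilon$ holds for the Gibbs policy of any real-valued $\hat r$ with $\operatorname{err}(\hat r)\le\varepsilon$.

**Remark 4.1.** Song et al. apply local coverage to both $\pi_{\rm rlhf}$ and $\pi^*$, but verify the KL bound only for $\pi_{\rm rlhf}$. The bound for $\pi^*$ follows when $R\le R'$, for example when the reward class contains $r^*$. Theorem 4.2 gives an absolute constant throughout that case. It also covers $R>R'$, which their statement allows.

## 5 Tightness: How Much Weaker Is Local Coverage?

The two results in this section are not used above. Their proofs are in Appendix A.

The first shows that the factor $\kappa^{-1/2}$ has the right order. Without a further hypothesis such as $R\le R'$, the constant in $O(C_\kappa\sqrt\varepsilon)$ cannot be absolute.

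**Proposition 5.1.** *For every $\beta>0$ and $0<\kappa\le1/2$, there is an instance satisfying the hypotheses of Theorem 4.2, with $C_\kappa=e$ and mean squared reward error $\varepsilon>0$, for which*
$$
J(\pi^*)-J(\pi_{\rm rlhf})\ge\tfrac14\sqrt{\varepsilon/\kappa}.
$$

The second uses a different weight in (2) to determine the local coverage constant up to a logarithm. Let $G$ be the supremum of $1/\pi_{\rm ref}(y\mid x)$ over supported pairs. By Lemma 4.2, $G$ is finite whenever local coverage holds at a positive radius.

**Proposition 5.2.** *If $\kappa>0$ and $1<G<\infty$, then the smallest valid $C_\kappa$ satisfies*
$$
G\cdot\min\Big\{1,\frac{\kappa}{\log G}\Big\}\le C_\kappa\le G.
$$

When $\pi_{\rm ref}$ has full support, $G$ is the smallest valid $C_{\rm glo}$. At a fixed radius, the two coverage conditions thus differ by more than a logarithmic factor only when the reference policy has zeros.

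## 6 Discussion

We close with three comments on scope.

- Lemma 4.2 uses Assumption 4.2 as Song et al. state it, for all policies in the ball. If coverage is assumed only within a parametric class containing $\pi^*$ and $\pi_{\rm rlhf}$, our test policy may lie outside the class, and one returns to their route. For $R\le R'$, inequality (1) places both policies in the ball, and Lemma 4.1 applies with $M=C_\kappa$.

- Bounded reward models can still help when $\pi_{\rm ref}$ has full support. The second entry of $M$ in Theorem 4.2 may be much smaller than $G$, and it has no counterpart in Theorem 4.1. Proposition 5.2 shows that $C_\kappa$ does not capture this advantage.

- As in the original theorem, we take the reward error as given and the policy optimization as exact. We do not treat the faster rates of Zhao et al. (2024).

## A Proofs for Section 5

### A.1 Proof of Proposition 5.1

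Take one prompt and two responses, with
$$
\pi_{\rm ref}=(\kappa,1-\kappa),\qquad r^*=(R,0),\qquad\hat r=0,\qquad R=4\beta\log(1/\kappa),\qquad R'=\beta\kappa/2.
$$
The mean squared error is $\varepsilon=\kappa R^2$.

To check coverage, let $w_1,w_2$ be the density ratios of a policy $\pi$, and put $\varphi(w)=w\log w-w+1\ge0$. Then
$$
\mathsf{KL}(\pi)=\kappa\,\varphi(w_1)+(1-\kappa)\,\varphi(w_2).
$$
If this is at most $\kappa$, then $\varphi(w_1)\le1$, which means $w_1\le e$. Also $w_2\le1/(1-\kappa)\le2$. So Assumption 4.2 holds with $C_\kappa=e$.

The output $\pi_{\rm rlhf}=\pi_{\rm ref}$ has value $\kappa R\le R/2$. Always choosing the first response has value $R-\beta\log(1/\kappa)=3R/4$. The suboptimality is therefore at least $R/4=\frac14\sqrt{\varepsilon/\kappa}$. ∎

### A.2 Proof of Proposition 5.2

A policy in the ball is supported, so its density ratio is at most $G$. This gives the upper bound.

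For the lower bound, take a supported pair of reference probability $q$, and apply (2) to $\pi_{\rm ref}$ with $t=\min\{1,\kappa/\log G\}$. Convexity of the KL divergence gives
$$
\mathsf{KL}(\pi_{\rm ref}^t)\le t\log(1/q)\le t\log G\le\kappa.
$$
Hence $C_\kappa\ge t/q$. Taking the supremum over supported pairs gives $C_\kappa\ge tG$. ∎
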